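# The Complexity of Higher-Order Laplacian Learning Changes at Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace learning can be solved in nearly linear time on every weighted graph. For regularizers built from higher powers of graph Laplacians, the only general bound has been the quadratic one that holds for all sparse linear systems. We determine the orders at which the graph structure helps. For $1\le p\le2$, learning with the regularizer $L^p$ on a graph with $n$ vertices and $m$ edges takes $\tilde O(m\,n^{(p-1)/(p+1)})$ arithmetic operations. Learning with a sum of powers of different Laplacians, each of order at most $p$, takes $\tilde O(m^{2-1/p})$ operations. For every real $p>2$, the problem is as hard as solving an arbitrary sparse linear system. For normalized Laplacians, this hardness holds for every $p>1$. We also prove a quantitative hardness result for unweighted graphs of bounded degree.

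**Keywords:** semi-supervised learning, iterated Laplacians, multiscale regularization, signed graphs, Laplacian solvers, fine-grained complexity

**MSC:** 68Q25, 68T05, 65F08, 05C50

## 1 Introduction

Many learning methods extend labels across a graph by minimizing a quadratic energy. Laplace learning [26] uses $x^\top Lx$, where $L$ is the graph Laplacian, and it degenerates when labels are scarce [17]. A standard remedy is the higher-order energy $x^\top L^px$ [9, 25]. Multiscale and hypergraph methods go further and use sums $\sum_kL_k^{p_k}$ over several graphs on the same vertices [16, 24].

Laplace learning has a computational guarantee that these methods lack. Its minimizer can be found in nearly linear time, whatever the graph and the labels [21]. Finding the other families of linear systems that can be solved quickly is a long-standing programme [20]. Some close relatives of Laplacians have turned out to be as hard as arbitrary sparse systems [8, 13], for which nothing polynomially faster than quadratic time is known.

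Higher-order learning has not been placed on either side. A system $L^px=b$ is easy, since it reduces to a few Laplacian solves. Learning, however, adds a label term or a second Laplacian, and neither commutes with $L$. This leaves the following question.

> For which orders $p$ is higher-order Laplacian learning easier than general sparse linear algebra?

This question is suggested by the work of Weihs, Bertozzi and Thorpe [24]. They observe that a sum of integer powers of Laplacians is the Laplacian of one *signed* graph. They analyze such sums by expanding $(D-W)^p$ into words in the degree matrix $D$ and the weight matrix $W$. They do not study running times.

Fast Laplacian solvers need positive weights, which this signed graph need not have. The word $WD^{p-2}W$ places negative edges between the neighbors of a vertex. Their strength is proportional to the degree of that vertex raised to the power $p-2$. A similar factor appears in our reduction for $p>2$, which inflates degrees to encode any linear system. When $p\le2$, we show that the signed graph is comparable to an ordinary graph outside a subspace of small dimension.

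### 1.1 Contributions

1. **Subquadratic algorithms up to order two.** Learning with $L^p$ takes $\tilde O(m\,n^{(p-1)/(p+1)})$ operations for $1\le p\le2$. In particular, biharmonic interpolation takes $\tilde O(m\,n^{1/3})$.

2. **Sums of powers.** For a sum of powers of unrelated Laplacians with largest order $p\le2$, the cost is $\tilde O(m^{2-1/p})$.

3. **Hardness beyond order two.** For every real $p>2$, an arbitrary sparse linear system reduces to one interpolation problem of proportional size.

4. **The effect of normalization.** With a normalized Laplacian, the same hardness holds for every $p>1$.

5. **Unweighted graphs.** At any order $p>5/2$, a nearly linear algorithm for unweighted graphs of bounded degree would improve on conjugate gradients for general sparse $\{0,\pm1\}$ matrices.

These results locate the threshold for hardness. We do not prove that the exponents below the threshold are optimal.

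### 1.2 Related works

Nearly linear Laplacian solvers are due to Spielman and Teng [21], with a simpler construction in [12]. Cheng et al. [6] treat random-walk polynomials with nonnegative coefficients. These remain ordinary Laplacians, which $L^2$ in general is not.

Our notion of hardness follows Kyng and Zhang [13]. They proved it for two-commodity Laplacians, truss stiffness matrices and total variation matrices. Ding et al. [8] added Laplacians of simplicial complexes. We know of no earlier hardness result for powers of graph Laplacians. Nor do we know of a subquadratic bound, at any order $p>1$, that covers all weighted graphs and all label sets.

The closest algorithmic work concerns discretized differential equations. Braess and Peisker [5] precondition the biharmonic equation with a squared Laplacian. Pearson and Wathen [19] approximate a sum of two squares by the square of a sum. Our preconditioner for one graph has the latter form, and what is new is its analysis on arbitrary graphs and at real orders. Using a trace bound to count outlying eigenvalues follows Spielman and Woo [22].

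For sums of powers we use balancing preconditioners [15]. The coarse space is assembled from spectral information about the individual summands, as in [23]. It is stored implicitly through a sparse sketch, as in [7]. The comparison graph and its spectral estimate (Proposition 4.3) are new.

## 2 Background

We collect here the matrix inequalities, the fact about electrical flows, and the algorithms on which the proofs rely.

### 2.1 Matrix inequalities

Norms are Euclidean or operator norms, and $\|x\|_M^2=x^\top Mx$. We write $M^+$ for the pseudoinverse and $\Pi_Y$ for the orthogonal projection onto the range of $Y$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$ and padded with zeros. The average
$$\bar\sigma_j(X)=\frac1j\sum_{i\le j}\sigma_i(X)$$
is a norm, and $\bar\sigma_j(X)\le\|X\|_{\mathrm F}/\sqrt j$. The function $t^p$ is operator convex for $1\le p\le2$ [2, Chapter V].

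**Lemma 2.1 (Interpolation).** *Let $A_1,A_2\succeq0$, $\|T\|\le1$ and $0\le\alpha\le1$. Then $\sigma_j(A_1^\alpha TA_2^\alpha)\le\bar\sigma_j(A_1TA_2)^\alpha$.*

*Proof.* The Heinz–Kato inequality [2, Chapter IX] states that $\|A_1^\alpha TA_2^\alpha\|\le\|T\|^{1-\alpha}\|A_1TA_2\|^\alpha$. Applied to $j$-th exterior powers, it gives
$$\prod_{i\le j}\sigma_i(A_1^\alpha TA_2^\alpha)\le\prod_{i\le j}\sigma_i(A_1TA_2)^\alpha .$$
Take $j$-th roots and use the arithmetic–geometric mean inequality. ∎

### 2.2 Electrical flows

Orient the edges of a graph with positive weights $w_e$. Let $B$ be its incidence matrix, with rows $b_e^\top$, and let $\Omega=\operatorname{diag}(w_e)$. Then $L=D-W=B^\top\Omega B$.

By a spanning forest $\mathcal T$ we mean a choice of spanning tree in each component. Let $R_{\mathcal T}\xi$ be the unique flow supported on $\mathcal T$ with $B^\top R_{\mathcal T}\xi=\Pi_L\xi$.

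**Proposition 2.2 (Kirchhoff; see [14, Chapter 4]).** *If $\mathcal T$ is drawn with probability proportional to $\prod_{e\in\mathcal T}w_e$, then $\Omega BL^+=\mathbb E R_{\mathcal T}$.*

### 2.3 Iterative solvers

We count exact arithmetic operations, including scalar powers. Algorithms may be randomized and must succeed with high probability.

Throughout, $m$ is the input size, $U\ge2$ bounds the range of the numerical data, and $\varepsilon<1/2$ is the accuracy. The notation $\tilde O$ hides powers of $\log(mU/\varepsilon)$. We write $\mathrm{poly}$ for a quantity bounded by a fixed power of $mU$. A *fast operator* is a fixed linear map such that it and its transpose can be applied in $\tilde O(m)$ operations.

**Proposition 2.3 (Conjugate gradients [1]).** *Let $M,Z\succ0$. Suppose that all eigenvalues of $ZM$ are at least $a$, and all but $j$ are at most $b$. Then conjugate gradients preconditioned by $Z$ reduces the error in $\|\cdot\|_M$ by a factor $\delta$ within $j+O(\sqrt{b/a}\,\log(2/\delta))$ iterations.*

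This bound covers only large outliers. Small ones will need a separate argument.

**Proposition 2.4 (Fast powers).** *Fix $a\in\mathbb R$. Let $K$ be a Laplacian plus a nonnegative diagonal matrix, with $O(m)$ nonzero entries and spectrum in $[1/U,U]$. A symmetric linear operator within distance $\delta$ of $K^a$ can be built and applied in $m\log^{O(1)}(mU/\delta)$ operations.*

*Proof.* For $a=-1$, the solvers of [12, 21] give such an operator, with relative error $\delta$ in the semidefinite order. For $-1<a<0$, the quadrature of [3] approximates $t^a$ uniformly on $[1,\infty)$ to within $\delta$. It is a sum of $O(\log^2(1/\delta))$ terms $c_i/(t+t_i)$ with $c_i,t_i>0$. Rescale $K$ and apply the first case to each $K+t_iI$. Every other power is a product of boundedly many such factors and copies of $K$. Average the approximate product with its transpose. ∎

**Proposition 2.5 (Range finding [11, 18]).** *Given $j$ and a fast operator $X$ with $O(m)$ rows and columns, one can build a fast operator $Y$ with $\tilde O(j)$ columns such that $\|(I-\Pi_Y)X\|\le2\sigma_{j+1}(X)$.*

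*Proof.* Let $\Xi^\top$ be the sparse subspace embedding of [18] for dimension $j$ and distortion $1/2$. The matrix $\Xi$ has $\tilde O(j)$ columns, $\tilde O(m)$ nonzero entries and norm $O(\sqrt m)$. Set $Y=(XX^\top)^rX\Xi$. By [11, Theorems 9.1 and 9.2], the error is at most $O(m)^{1/(4r+2)}\sigma_{j+1}(X)$. Take $r$ to be a sufficiently large multiple of $\log m$. ∎

## 3 Main results

We first define the learning problems and the benchmark against which we measure them. We then state the assumptions and the theorems.

### 3.1 Learning problems

Let $G_1,\dots,G_q$ be weighted graphs on a common set $V$ of $n$ vertices, with Laplacians $L_1,\dots,L_q$. Let $m$ be $n$ plus their total number of edges. Given labels $y_v$ and fidelity weights $f_v\ge0$, we minimize
$$x^\top\mathcal Lx+\sum_{v\in V}f_v(x_v-y_v)^2,\qquad \mathcal L=\sum_{k=1}^qL_k^{p_k}.\tag{1}$$
Positive coefficients in front of the powers can be absorbed into the edge weights.

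A vertex is *labeled* if $f_v>0$, and we set $y_v=0$ otherwise. The value $f_v=\infty$ stands for the constraint $x_v=y_v$. We speak of *interpolation* when every $f_v$ is $0$ or $\infty$, and of *fully supervised regression* when every $f_v$ is $1$. To solve (1) is to return a vector within distance $\varepsilon\|y\|$ of its minimizer.

We also consider interpolation on one graph with the *normalized* energy
$$x^\top D\,(D^{-1}L)^p\,x.\tag{2}$$
In the variable $u=D^{1/2}x$, this equals $u^\top(D^{-1/2}LD^{-1/2})^pu$. Thus (2) covers both usual normalizations.

### 3.2 Sparse linear systems

The benchmark problem is the following.

**(LS)** The input is a vector $b$ and an invertible matrix $A\in\mathbb R^{N\times N}$ with $m$ nonzero entries. These entries have magnitudes in $[1/U,U]$, and $\|A^{-1}\|\le U$. The output is a vector $z$ with $\|Az-b\|\le\varepsilon\|b\|$.

Conjugate gradients solves (LS) in $O(mN)$ operations. No bound $\tilde O(m^\gamma)$ with $\gamma<2$ is known. We call a problem *LS-hard* if, for every $\gamma\ge1$, an $\tilde O(m^\gamma)$ algorithm for it gives an $\tilde O(m^\gamma)$ algorithm for (LS).

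### 3.3 Assumptions

The following hold throughout.

**P.1** The number $q$ and the real exponents $p_k\ge1$ are fixed. Constants may depend on them, and $p=\max_kp_k$.

**W.1** Edge weights lie in $[1/U,U]$, and $f_v\in\{0,\infty\}\cup[1/U,U]$.

**D.1** Every component of the union of the graphs contains a labeled vertex.

Assumption D.1 is exactly the condition for the minimizer to be unique.

### 3.4 Main results

#### 3.4.1 Orders up to two

**Theorem 3.1 (One graph).** *Let $q=1$ and $1\le p\le2$. Problem (1) can be solved in*
$$\tilde O\big(m\,n^{(p-1)/(p+1)}\big)$$
*operations. The same holds with $L$ replaced by $L+\tau I$, for $0\le\tau\le U$.*

The shifted version gives the posterior mean of a graph Matérn Gaussian process [4] built on the unnormalized Laplacian, with any set of observed vertices.

**Theorem 3.2 (Sums of powers).** *Let $q\ge1$ and $1\le p\le2$. Problem (1) can be solved in $\tilde O(m^{2-1/p})$ operations.*

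For example, the two-scale regularizer $L_1+L_2^2$ used for active learning in [24] costs $\tilde O(m^{3/2})$ per solve. No relation between the two graphs is needed.

#### 3.4.2 Hardness

**Theorem 3.3 (Hard orders).** *Interpolation on one graph is LS-hard in each of the following cases:*

1. *the energy is $x^\top L^px$ and $p>2$;*
2. *the energy is the normalized energy (2) and $p>1$.*

Both thresholds are exact unless general sparse systems can be solved polynomially faster than is now known. By Theorem 3.1, hardness in the first case at some $p\le2$ would solve (LS) in $\tilde O(m^{4/3})$ operations. In the second case, $p=1$ is Laplace learning.

Fully supervised regression on one graph is nearly linear at every order, because $I+L^p$ and $(I+L)^p$ agree up to a factor $2^{p-1}$. A second graph changes this.

**Corollary 3.4 (Fully supervised regression).** *For every $p>2$, fully supervised regression with the regularizer $L_1+L_2^p$ is LS-hard.*

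#### 3.4.3 Unweighted graphs

Theorem 3.3 uses weights of polynomial range. A quantitative form of it survives without weights.

**Theorem 3.5 (Unweighted graphs of bounded degree).** *Fix an integer $\Delta\ge1$. Consider interpolation with the energy $x^\top L^px$ on unweighted graphs of maximum degree at most $2\Delta+1$.*

1. *For every $p\ge1$, it can be solved in $\tilde O(n^{2-1/(p+1)})$ operations.*
2. *Let $p>3/2$, and suppose that it can be solved in $\tilde O(n^\gamma)$ operations, where $\gamma\ge1$. Let $A\in\{0,\pm1\}^{N\times N}$ have at most $\Delta$ nonzero entries in each row and column, with $\|A^{-1}\|\le\kappa$. Then $Az=b$ can be solved in $\tilde O\big((N\kappa^{2/(2p-3)})^\gamma\big)$ operations.*

Conjugate gradients takes $\tilde O(N\min\{\kappa,N\})$ operations on such matrices. A nearly linear algorithm at any order $p>5/2$ would lower the exponent of $\kappa$, to $2/3$ when $p=3$.

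If these systems require $N^{2-o(1)}$ operations when $\kappa=N$, then the optimal exponent for interpolation lies between
$$2-\frac4{2p-1}\qquad\text{and}\qquad2-\frac1{p+1}.$$

Table 1 summarizes the results for weighted graphs.

| Problem | Upper bound | LS-hard for |
|---|---|---|
| One graph, arbitrary labels | $\tilde O(m\,n^{(p-1)/(p+1)})$ for $p\le2$ | $p>2$ |
| Sums of powers, including the fully supervised case | $\tilde O(m^{2-1/p})$ for $p\le2$ | $p>2$ |
| Normalized Laplacian, interpolation | $\tilde O(m)$ for $p=1$ [21] | $p>1$ |

*Table 1: The complexity of higher-order Laplacian learning.*

## 4 Proofs

### 4.1 Orders up to two

Write $F=\operatorname{diag}(f_v)$ and $M=\mathcal L+F$. When $F$ is finite, the minimizer of (1) solves $Mx=Fy$.

**Lemma 4.1 (Preliminary reductions).** *For any exponents satisfying P.1:*

1. *If $F$ is finite, the spectrum of $M$ lies in $[1/\mathrm{poly},\mathrm{poly}]$.*
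2. *Replacing every infinite $f_v$ by $T\ge1$ moves the minimizer by at most $\mathrm{poly}\cdot T^{-1/2}\|y\|$.*
3. *If $F$ is finite, there is a symmetric fast operator $\tilde M$ with $M/2\preceq\tilde M\preceq2M$ and $\|\tilde M^{-1}F-M^{-1}F\|\le\varepsilon/3$.*

*Proof.* The Cauchy–Schwarz inequality along paths shows that the nonzero eigenvalues of each $L_k$ are at least $(n^2U)^{-1}$. Applied to paths ending at labeled vertices, it gives $F+\sum_kL_k\succeq(n^2U)^{-1}I$. Since $L_k^{p_k}\succeq(n^2U)^{1-p_k}L_k$ and $\|L_k\|\le2nU$, the first claim follows.

For the second claim, the penalized objective has value at most $y^\top\mathcal Ly$ at its minimizer. The constrained coordinates are therefore within $\mathrm{poly}\cdot T^{-1/2}\|y\|$ of their labels. In both problems, the other coordinates are obtained from the constrained ones by the same linear system. Its matrix has a polynomially bounded inverse, by the first claim with $T=1$.

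For the third claim, approximate $L_k^{p_k}$ by $(L_k+\eta I)^{p_k}$ with $\eta=\varepsilon/\mathrm{poly}$. Then use Proposition 2.4 and the first claim. ∎

After enlarging $U$, we may thus assume that $F$ is finite. It remains to find a good preconditioner for $\tilde M$.

#### 4.1.1 One graph

*Proof of Theorem 3.1.* Let $L$ stand for the Laplacian or its shift. Put $E=F^{1/p}$ and $K=L+E$, so that $M=L^p+E^p$. We precondition with $K^{-p}$.

By operator convexity, $K^p\preceq2^{p-1}M$. Every eigenvalue of $K^{-p/2}MK^{-p/2}$ is therefore at least $1/2$.

For the upper bound, consider $H=EK^{-1}$. The matrix $K$ is positive definite with nonpositive off-diagonal entries, so $K^{-1}$ has nonnegative entries. Also, $\mathbf 1^\top E\le\mathbf 1^\top K$ entrywise. Hence $H$ is nonnegative and its column sums are at most one. This gives $\|H\|_{\mathrm F}^2\le n$, whatever the weights. Since $LK^{-1}=I-H$, we obtain
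$$\bar\sigma_j(AK^{-1})\le2\sqrt{n/j}\qquad\text{for }A\in\{L,E\}\text{ and }1\le j\le n.$$

For either choice of $A$, the matrix $T=A^{1/2}K^{-1/2}$ is a contraction, and
$$A^{p/2}K^{-p/2}=(A^{1/2})^{p-1}\,T\,(K^{-1/2})^{p-1}.$$
Lemma 2.1 gives $\sigma_j(A^{p/2}K^{-p/2})^2\le4(n/j)^{p-1}$. By Weyl's inequality, all but $2j$ eigenvalues of $K^{-p/2}MK^{-p/2}$ are at most $8(n/j)^{p-1}$.

Proposition 2.4 provides a symmetric fast operator within a factor two of $K^{-p}$. Using it together with $\tilde M$ changes these eigenvalue bounds by at most a factor four. By Proposition 2.3, the number of iterations is $\tilde O(j+(n/j)^{(p-1)/2})$. Choose $j=\lceil n^{(p-1)/(p+1)}\rceil$. ∎

The case $j=1$ shows that the preconditioned condition number is $O(n^{p-1})$. A subquadratic bound therefore holds even without using the elimination of outliers in Proposition 2.3.

#### 4.1.2 Comparison with an ordinary graph

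Fix a graph with at most $m$ edges, an exponent $1\le p\le2$ and an integer $1\le j\le m$. Let $\deg v$ be the number of neighbors of $v$. Call $v$ *big* if $\deg v>m/j$. There are at most $2j$ big vertices.

For an edge $e=\{u,v\}$, define
$$\theta_e=\min\{\deg u,m/j\}+\min\{\deg v,m/j\},\qquad \hat w_e=w_e^{\,p}\,\theta_e^{\,p-1}.$$
Let $\Theta$ and $\hat\Omega$ be the corresponding diagonal matrices. We compare $L^p$ with the ordinary Laplacian $\hat L=B^\top\hat\Omega B$.

**Lemma 4.2 (Flows on forests).** *For every spanning forest $\mathcal T$ and every $1\le i\le j$,*
$$\sigma_i(\Theta^{1/2}R_{\mathcal T})\le4m/i .$$

*Proof.* Root each tree. For a vector $\xi$, let $s_v$ be the sum of $\xi$ over the subtree rooted at $v$. If $v$ is not a root, let $e(v)$ be the edge to its parent. Up to signs, $R_{\mathcal T}$ is $\Pi_L$ followed by the map that puts $s_v$ on $e(v)$. It suffices to prove
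$$\sum_{v\text{ not a root}}\theta_{e(v)}s_v^2\le(4m/i)^2\|\xi\|^2$$
on a subspace of codimension less than $i$.

Give each vertex the mass $\deg v$, and put $h=2m/i$. Working upward from the leaves, let $A_v$ be the union of $\{v\}$ and the sets $A_u$ of the unmarked children $u$ of $v$. Mark $v$ if the mass of $A_v$ exceeds $h$. The sets belonging to marked vertices are disjoint, and the total mass is at most $2m$. So fewer than $i$ vertices are marked.

Impose $s_v=0$ at every marked vertex. For an unmarked vertex $v$ that is not a root, we then have $s_v=\sum_{u\in A_v}\xi_u$ and $|A_v|\le h$. Hence
$$\sum_v\theta_{e(v)}s_v^2\le h\sum_u\xi_u^2\sum_{v:\,u\in A_v}\theta_{e(v)},$$
where the last sum runs over unmarked vertices $v$ that are not roots.

For fixed $u$, these vertices form an upward path. The path is contained in the set $A_v$ of its top vertex, so its mass is at most $h$. The edges $e(v)$ meet each vertex of the path at most twice, and they meet one further vertex. The inner sum is thus at most $2h+m/j\le3h$. Finally, $3h^2\le(4m/i)^2$. ∎

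**Proposition 4.3 (Comparison graph).** *Let $X=\hat\Omega^{1/2}B(L^+)^{p/2}$.*

1. *We have $\sigma_j(X)\le\big(4m(1+\log j)/j\big)^{p-1}$.*
2. *We have $x^\top L^px\le C_p\,x^\top\hat Lx$ on a subspace of codimension $O(j\log(mU))$.*

*Proof.* Since $\bar\sigma_j$ is a norm, Proposition 2.2 and Lemma 4.2 give
$$\bar\sigma_j(\Theta^{1/2}\Omega BL^+)\le\mathbb E\,\bar\sigma_j(\Theta^{1/2}R_{\mathcal T})\le4m(1+\log j)/j .$$
Apply Lemma 2.1 with
$$A_1=(\Omega\Theta)^{1/2},\qquad T=\Omega^{1/2}B(L^+)^{1/2},\qquad A_2=(L^+)^{1/2},\qquad\alpha=p-1 .$$
Here $\|T\|\le1$, $A_1TA_2=\Theta^{1/2}\Omega BL^+$ and $A_1^\alpha TA_2^\alpha=X$. This proves the first claim.

For the second claim, let $L'$ be the Laplacian of a subset $E'$ of the edges. If $L'x$ vanishes at all big vertices, then the Cauchy–Schwarz inequality at the other vertices gives
$$\|L'x\|^2\le\sum_{e\in E'}\theta_ew_e^2(b_e^\top x)^2.\tag{3}$$
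Taking $L'=L$ settles $p=2$. For $p=1$ we have $\hat L=L$.

Let $1<p<2$. We split the graph at every scale, and charge the light edges at order two and the heavy edges at order one. For $t\in2^{\mathbb Z}$, let $L_t$ be the Laplacian of the edges with $\theta_ew_e\le t$. There are $O(\log(mU))$ distinct matrices $L_t$. We restrict to those $x$ for which every $L_tx$ vanishes at every big vertex.

For $\lambda>0$, keeping only the term with $\lambda/2<t\le\lambda$ shows that
$$\lambda^p\le16\sum_{t\in2^{\mathbb Z}}t^p\Big(\frac{\lambda}{\lambda+t}\Big)^2 .$$
Consequently,
$$x^\top L^px\le32\sum_tt^p\Big(\|(L+tI)^{-1}L_tx\|^2+\|(L+tI)^{-1}(L-L_t)x\|^2\Big).$$
The first squared norm is at most $t^{-2}\|L_tx\|^2$, to which (3) applies. Since $0\preceq L-L_t\preceq L+tI$, the second is at most $t^{-1}x^\top(L-L_t)x$. Therefore
$$x^\top L^px\le32\sum_e(b_e^\top x)^2\Big(\theta_ew_e^2\sum_{t\ge\theta_ew_e}t^{p-2}+w_e\sum_{t<\theta_ew_e}t^{p-1}\Big).$$
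Both geometric series converge, and the bracket is $O_p(\hat w_e)$. ∎

#### 4.1.3 Sums of powers

Relative to $\hat L$, the matrix $L^p$ can have small eigenvalues as well as large ones. We remove the small ones with the following standard construction [15].

**Lemma 4.4 (Balancing).** *Let $M,Z_0\succ0$ and $s\ge1$. Suppose that a matrix $Q$ satisfies*
$$\min_c\|x-Qc\|_{Z_0^{-1}}\le s\|x\|_M\qquad\text{for all }x .$$
*Put $C=Q(Q^\top MQ)^+Q^\top$ and $Z=C+(I-CM)Z_0(I-MC)$. Then every eigenvalue of $ZM$ is at least $s^{-2}$. For $b\ge1$, the matrix $ZM$ has no more eigenvalues above $b$ than $Z_0M$ has.*

*Proof.* Change coordinates so that $M=I$. Then $Z$ is the identity on the range of $Q$, and it is the compression of $Z_0$ on the orthogonal complement. Interlacing gives the last claim. For $x$ in that complement and an optimal $c$,
$$\|x\|^2=x^\top(x-Qc)\le\|x\|_{Z_0}\cdot s\|x\| .$$
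This gives the first claim. ∎

*Proof of Theorem 3.2.* Put
$$j=\lceil m^{1-1/p}\rceil,\qquad s=\big(4m(1+\log j)/j\big)^{p-1}.$$
Then $1\le s=\tilde O(j)$ and $j^2=O(m)$.

*Comparison.* Apply Proposition 4.3 to each graph $G_k$ with its own exponent $p_k$. Let $\hat M=F+\sum_k\hat L_k$, which is a Laplacian plus a nonnegative diagonal matrix. Define
$$\Gamma x=\big(F^{1/2}x,(\hat\Omega_k^{1/2}B_kx)_k\big),\qquad\Phi x=\big(F^{1/2}x,(L_k^{p_k/2}x)_k\big),$$
and let $X=I\oplus X_1\oplus\dots\oplus X_q$. Then
$$\hat M=\Gamma^\top\Gamma,\qquad M=\Phi^\top\Phi,\qquad\Gamma=X\Phi,\qquad\sigma_{qj+1}(X)\le s .$$
Intersecting the subspaces of Proposition 4.3(2) shows that all but $\tilde O(j)$ eigenvalues of $\hat M^{-1}M$ are $O(1)$.

*Coarse space.* Since $B_k$ vanishes on the kernel of $L_k$, the matrix $X_k$ is within $\mathrm{poly}\cdot\eta$ of $\hat\Omega_k^{1/2}B_k(L_k+\eta I)^{-p_k/2}$. Proposition 2.4 therefore gives a fast operator within distance one of $X$. Applying Proposition 2.5 to it yields a fast operator $Y$, with $\tilde O(j)$ columns, such that
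$$\|(I-\Pi_Y)X\|\le2(s+1)+1\le5s .$$

Let $Z_0$ be a symmetric fast operator with $(1-\delta)\hat M^{-1}\preceq Z_0\preceq(1+\delta)\hat M^{-1}$. Here $\delta=1/\mathrm{poly}$ is chosen so that $\delta\|X\|\le1/2$. Then $\|\Gamma Z_0\Gamma^\top-\Pi_\Gamma\|\le\delta$. Define the fast operator $Q=Z_0\Gamma^\top Y$.

Given $x$, choose $c$ with $Yc=\Pi_Y\Gamma x$. Then
$$\|x-Qc\|_{\hat M}\le\|\Pi_\Gamma(\Gamma x-Yc)\|+\delta\|Yc\|\le(5s+\delta\|X\|)\|\Phi x\|\le6s\|x\|_M .$$
So Lemma 4.4 applies to $\tilde M$, $Z_0$ and $Q$, with $12s$ in place of $s$. For the resulting preconditioner $Z$, all eigenvalues of $Z\tilde M$ are at least $(12s)^{-2}$, and all but $\tilde O(j)$ are $O(1)$. By Proposition 2.3, $\tilde O(j)$ iterations suffice.

*Cost.* We form $Q^\top\tilde MQ$ one column at a time, in $\tilde O(jm)$ operations. Its pseudoinverse costs $\tilde O(j^3)$. An application of $Z$ then uses a bounded number of fast operators and dense products of size $\tilde O(j)$, so it costs $\tilde O(m+j^2)$. Since $j^2=O(m)$, the total is $\tilde O(jm)=\tilde O(m^{2-1/p})$. ∎

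### 4.2 Hardness

**Lemma 4.5 (Stochastic form).** *In (LS), one may assume that $A$ is nonnegative with all row sums equal to one. This changes $m$ by a constant factor, and it changes $U$ and $1/\varepsilon$ polynomially.*

*Proof.* Split $A=A_+-A_-$ into its positive and negative parts. The system
$$A_+z_1+A_-z_2=g_1,\qquad z_1+z_2=g_2$$
has a nonnegative matrix. It is equivalent to $Az_1=g_1-A_-g_2$ together with $z_2=g_2-z_1$. Its inverse is therefore polynomially bounded. An accurate solution for $(g_1,g_2)=(b,0)$ gives an accurate solution of $Az=b$. Finally, divide each equation by its row sum. ∎

Fix such a matrix $A$, and let $\kappa\ge1$ be a polynomial bound on $\|A^{-1}\|$. Let $G_A$ be the bipartite graph with vertices $r_1,\dots,r_N$ and $c_1,\dots,c_N$, in which the edge $r_ic_k$ has weight $A_{ik}$. Each $r_i$ has weighted degree one, and each $c_k$ has weighted degree in $(0,N]$. Its Laplacian thus satisfies $\|L_A\|\le\beta:=2N$.

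If $x$ takes the values $y$ on the vertices $r_i$ and $z$ on the vertices $c_k$, then
$$(L_Ax)_{r_i}=(y-Az)_i .\tag{4}$$
Both reductions add a heavy matching to $G_A$. It forces the residual (4) to be small at the interpolant.

*Proof of Theorem 3.3(1).* Attach to each $r_i$ a new vertex $r_i'$ by an edge of weight $\Lambda/2$, where $\Lambda\ge6\beta^2\kappa$. Give both $r_i$ and $r_i'$ the label $b_i$. The new Laplacian is
$$L=\Lambda P+L_A,$$
where $P$ is the orthogonal projection onto the span of the $N$ vectors $e_{r_i}-e_{r_i'}$. Write $\mathcal E(x)=x^\top L^px$.

By Weyl's inequalities, $L$ has $2N$ eigenvalues in $[0,\beta]$, and its other $N$ eigenvalues are at least $\Lambda$. Let $\mathcal V$ be the spectral subspace of the first group. For $v\in\mathcal V$,
$$\Lambda\|Pv\|\le\|Lv\|+\|L_Av\|\le2\beta\|v\| .\tag{5}$$

*An a priori estimate.* Let $x$ take the same values $y$ on the vertices $r_i$ and $r_i'$, and the values $z$ on the vertices $c_k$. Then $Px=0$, and (4) gives $\|y-Az\|=\sqrt2\,\|PLx\|$.

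Write $x=x_0+x_1$ with $x_0\in\mathcal V$ and $x_1\perp\mathcal V$. Apply (5) to $Lx_0\in\mathcal V$, and use $\|Lx_1\|^2\le\Lambda^{2-p}\mathcal E(x_1)$. This gives
$$\|y-Az\|\le3\beta^2\Lambda^{-1}\|x\|+2\Lambda^{1-p/2}\mathcal E(x_1)^{1/2}.$$
We also have
$$\|x\|\le\sqrt2\,\|y\|+\|z\|\le3\kappa\|y\|+\kappa\|y-Az\| .\tag{6}$$
Since $3\beta^2\kappa/\Lambda\le1/2$, the last two displays imply
$$\|y-Az\|\le18\beta^2\kappa\Lambda^{-1}\|y\|+4\Lambda^{1-p/2}\mathcal E(x_1)^{1/2}.\tag{7}$$

*A competitor of bounded energy.* If $x\in\mathcal V$ vanishes on the labeled vertices, then (6) and (7) give $x=0$. There are exactly $2N=\dim\mathcal V$ labeled vertices, so restriction to them is a bijection from $\mathcal V$ onto $\mathbb R^{2N}$. Hence some $x^\circ\in\mathcal V$ takes the prescribed labels. By (6) and (7), $\|x^\circ\|\le6\kappa\|b\|$. It follows that
$$\mathcal E(x^\circ)^{1/2}\le6\kappa\beta^{p/2}\|b\| .$$

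*Conclusion.* The energy of the interpolant is no larger than that of $x^\circ$. By (7), its values $z^*$ on the vertices $c_k$ satisfy
$$\|b-Az^*\|\le\big(18\beta^2\kappa\Lambda^{-1}+24\kappa\beta^{p/2}\Lambda^{1-p/2}\big)\|b\| .$$
Since $p>2$, this is at most $\varepsilon\|b\|/2$ when $\Lambda$ is a sufficiently large fixed power of $N\kappa/\varepsilon$. As $\|A\|\le\sqrt N$, interpolation to accuracy $\varepsilon/(4\sqrt N)$ solves (LS). The graph has size $O(m)$ and satisfies W.1 and D.1. ∎

*Proof of Theorem 3.3(2).* Attach to each $c_k$ a new unlabeled vertex $c_k'$ by an edge of weight $\Lambda\ge(8N\kappa)^2$. Give $r_i$ the label $b_i$. The operator $L_{\mathrm{rw}}=D^{-1}L$ is self-adjoint for the inner product of $\|\cdot\|_D$, with spectrum in $[0,2]$. Let $\mathcal E$ now denote the energy (2). Write $x=(y,z,z')$ for the values on the three classes of vertices.

On the $N$-dimensional subspace $\{y=0,\ z=z'\}$, the quotient $x^\top Lx/\|x\|_D^2$ is at most $N/\Lambda$. On the subspace $\{z=0\}$, which has codimension $N$, it equals one. Hence $N$ eigenvalues are at most $N/\Lambda$, and the others lie in $[1,2]$. Let $\mathcal V$ be the spectral subspace of the first group, and let $x_1$ be the component of $x$ that is $D$-orthogonal to it.

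Put $\varrho=\|L_{\mathrm{rw}}x\|_D$. The coordinates at $r_i$ and at $c_k'$ give
$$\|y-Az\|\le\varrho,\qquad\sqrt\Lambda\,\|z'-z\|\le\varrho .$$
In particular $\|z\|\le\kappa(\|y\|+\varrho)$, and so
$$\|x\|_D\le\|y\|+\sqrt{2\Lambda}\,\|z\|+\sqrt\Lambda\,\|z'\|\le4\kappa\sqrt\Lambda\,(\|y\|+\varrho).\tag{8}$$
Since $\lambda^2\le2\lambda^p$ on $[1,2]$, we have $\varrho\le(N/\Lambda)\|x\|_D+(2\mathcal E(x_1))^{1/2}$. Inserting (8) and using the lower bound on $\Lambda$ gives
$$\varrho\le8N\kappa\Lambda^{-1/2}\|y\|+3\mathcal E(x_1)^{1/2}.\tag{9}$$

By (8) and (9), restriction from $\mathcal V$ to the $N$ labeled vertices is injective, and hence bijective. The element $x^\circ\in\mathcal V$ with the prescribed labels satisfies $\|x^\circ\|_D\le8\kappa\sqrt\Lambda\,\|b\|$. Therefore
$$\mathcal E(x^\circ)^{1/2}\le8\kappa N^{p/2}\Lambda^{(1-p)/2}\|b\| .$$
Applying (9) to the interpolant gives
$$\|b-Az^*\|\le\big(8N\kappa\Lambda^{-1/2}+24\kappa N^{p/2}\Lambda^{(1-p)/2}\big)\|b\| .$$
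Since $p>1$, we conclude as in the first case. ∎

*Proof of Corollary 3.4.* We reduce from interpolation with $L^p$. Let $S$ be the labeled set. The interpolant is $y+z$, where $z$ vanishes on $S$ and $L^pz=g:=-L^py$ on $V\setminus S$. By Lemma 4.1(1), this system has a polynomially bounded inverse. As in the proof of Lemma 4.1(3), its right-hand side can be computed to the required accuracy in $\tilde O(m)$ operations.

Keep $g$ on $V\setminus S$. On $S$, set it to zero except at one vertex, where its value is chosen so that $\sum_vg_v=0$. Let $L_1$ be the Laplacian of an unweighted path through $S$. For $T\ge1$ and $\eta>0$, consider
$$(\eta I+TL_1+L^p)x=g .$$
After division by $\eta$, this is fully supervised regression with the Laplacians $(T/\eta)L_1$ and $\eta^{-1/p}L$.

Summing the equations gives $x\perp\mathbf 1$. The union of the two graphs is connected, so $\|x\|\le\mathrm{poly}\cdot\|g\|$, uniformly in $T$ and $\eta$. Also, $T\,x^\top L_1x\le g^\top x$. The restriction of $x$ to $S$ is therefore within $\mathrm{poly}\cdot T^{-1/2}\|g\|$ of its mean $c$.

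Now $L^p\mathbf 1=0$, and $L_1x$ vanishes outside $S$. Hence the vector equal to $x-c$ on $V\setminus S$ and to zero on $S$ solves the system for $z$, with residual at most $\mathrm{poly}\cdot(\eta+T^{-1/2})\|g\|$. Take $T$ and $1/\eta$ to be sufficiently large powers of $mU/\varepsilon$. ∎

### 4.3 Unweighted graphs

Without weights, long paths take the place of the heavy matching. The analysis reduces to a one-dimensional estimate.

**Lemma 4.6 (One path).** *Let $0<\sigma\le\Delta$ and $\ell\ge1$. Let $J$ be the symmetric matrix on the coordinates $r,0,1,\dots,\ell$ defined by*
$$x^\top Jx=2\Delta(x_r^2+x_0^2)-2\sigma x_rx_0+\sum_{t=1}^\ell(x_t-x_{t-1})^2 .$$
*Suppose that $\sigma^2\ell^{2p-3}\ge32\cdot12^p\Delta^4$. Then the minimizer of $x^\top J^px$ subject to $x_r=1$ satisfies $0\le(Jx)_r\le1/2$.*

*Proof.* The quadratic form is at least $x_r^2+x_0^2+\sum_t(x_t-x_{t-1})^2$. So $J\succ0$ and
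$$\max_vx_v^2\le(\ell+1)\,x^\top Jx .$$
The test vector with $x_r=0$ and $x_t=t$ shows that the least eigenvalue satisfies $\lambda_1\le3/\ell^2$. The off-diagonal entries of $J$ are nonpositive, so $\lambda_1$ has a nonnegative unit eigenvector $\phi$. It satisfies
$$\sum_v\phi_v\ge\frac1{\max_v\phi_v}\ge\big((\ell+1)\lambda_1\big)^{-1/2}.$$

The vector $g=J^{-1}e_r$ has entries $g_r=2\Delta/(4\Delta^2-\sigma^2)$ and $g_0=\dots=g_\ell=\sigma/(4\Delta^2-\sigma^2)$. All of them are at least $\sigma/(4\Delta^2)$. Since $\phi_r=\lambda_1\phi^\top g$, we obtain
$$k:=e_r^\top J^{-p}e_r\ge\lambda_1^{-p}\phi_r^2\ge\frac{\sigma^2\lambda_1^{1-p}}{16\Delta^4(\ell+1)}\ge\frac{\sigma^2\ell^{2p-3}}{32\cdot3^{p-1}\Delta^4}\ge4^p .$$

The minimizer is $J^{-p}e_r/k$, so $(Jx)_r=e_r^\top J^{1-p}e_r/k\ge0$. For every $\lambda>0$ we have $\lambda^{1-p}\le\frac14\lambda^{-p}+4^{p-1}$. Hence $(Jx)_r\le\frac14+4^{p-1}/k\le\frac12$. ∎

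*Proof of Theorem 3.5(2).* We encode signs by a double cover, as in [10]. The graph is built in three steps.

1. Take vertices $r_i^\pm$ and $c_k^\pm$. Join $r_i^\pm$ to $c_k^\pm$ if $A_{ik}=1$, and to $c_k^\mp$ if $A_{ik}=-1$.
2. For each pair $v^+,v^-$, add new common neighbors of degree two until $v^+$ and $v^-$ have degree $2\Delta$.
3. Attach to each $c_k^\pm$ a path with $\ell$ new vertices.

The graph is unweighted, has $O(N\ell)$ vertices, and has maximum degree $2\Delta+1$. Put $y=b/(2\Delta)$, and give $r_i^\pm$ the label $\pm y_i$.

Exchanging $+$ and $-$ is an automorphism that changes the sign of the labels. By uniqueness, the interpolant is odd under it. An odd function vanishes at the common neighbors added in the second step. It is determined by its values $y$ on the vertices $r_i^+$, its values $z_0$ on the vertices $c_k^+$, and its values $z_1,\dots,z_\ell$ along the attached paths. For such a function, $Lx$ equals $2\Delta y-Az_0$ on the vertices $r_i^+$.

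Expand $y$ in the left singular vectors of $A$, and each $z_t$ in the right singular vectors. On odd functions, $L$ becomes the direct sum of the matrices $J$ of Lemma 4.6, one for each singular value $\sigma\in[1/\kappa,\Delta]$. The constraints split in the same way.

The hypothesis of the lemma holds for all these singular values with some $\ell=O(\kappa^{2/(2p-3)})$. The interpolant therefore satisfies
$$\|b-Az_0\|\le\|y\|/2\le\|b\|/4 .$$
Since $\|A\|\le\Delta$, interpolation to accuracy $1/4$ leaves a residual of at most $\|b\|/2$. Repeat on the residual $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

*Proof of Theorem 3.5(1).* Treat each component separately, and note that $m=O(n)$. By Lemma 4.1(1), replacing $L$ by $L_\eta=L+\eta I$ with $\eta=\varepsilon/\mathrm{poly}$ moves the interpolant by at most $\varepsilon\|y\|/2$. Let $I_S$ be the inclusion of the labeled coordinates. The new interpolant is
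$$L_\eta^{-p}I_SK^{-1}I_S^\top y,\qquad K=I_S^\top L_\eta^{-p}I_S .$$

Since the degree is bounded, the eigenvalues of $K$ are bounded below by a positive constant. For any spanning tree $\mathcal T$, we have $L^+\preceq L_{\mathcal T}^+=R_{\mathcal T}^\top R_{\mathcal T}$. As $\Theta\succeq I$, Lemma 4.2 shows that the $j$-th largest eigenvalue of $L^+$ is at most $(4m/j)^2$. By interlacing, at most $j$ eigenvalues of $K$ exceed $(4m/j)^{2p}$.

Replace $L_\eta^{-p}$ by a fast operator from Proposition 2.4, and apply Proposition 2.3 with $Z=I$. This takes $\tilde O(j+(n/j)^p)$ iterations. Choose $j=\lceil n^{p/(p+1)}\rceil$. ∎

## 5 Conclusion

The signed graph behind a higher-order regularizer changes character at order two. Up to that order, it can be compared with an ordinary graph outside a small subspace. This gives subquadratic algorithms for arbitrary labels and for sums of unrelated Laplacians. Beyond that order, its negative edges can encode every sparse linear system. Normalizing the Laplacian moves the threshold down to order one.

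Three questions remain. We do not know whether the orders $1<p\le2$ admit nearly linear algorithms. Our upper bounds count exact arithmetic operations, and we have not analyzed their bit complexity. Finally, the hardness results concern worst-case graphs. They leave room for fast algorithms at high orders that use the geometry of a random point cloud.
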